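\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Limits of Adaptive Evidence Collection:\\
A Universal Experiment, Sharp Growth Rates,\\
and the Range of Double Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much evidence for practical equivalence can a multifactor experiment collect when its allocation may depend on earlier responses? We answer this for the Gaussian linear model with known variance, $q\ge2$ factors at real levels, a trace budget equivalent to $n$ runs, and the null hypothesis that the treatment effect has Euclidean norm at least $\Delta$. For every $n$ and $q$, after averaging over the direction of the effect, all adaptive designs are dominated in Blackwell's order by one explicit Poisson--beta experiment. When $n\Delta^2\to\infty$, we determine the optimal worst-case expected log e-value up to a factor $1+o(1)$ and an additive $o(1)$, uniformly in $q$ and in the separation between the hypotheses. Two block-orthogonal batches attain it, and its form changes at $n\Delta^2\asymp q^2$. In the same limit we give a necessary and sufficient condition for testing and estimation to be optimal together. The condition fails for fixed $q$ and vanishing separation, where adaptation multiplies the evidence by $q$. Finally, as the level tends to zero, we obtain the sharp minimax expected stopping time uniformly in $q$. One e-process attains it at every effect size that is not doubly exponentially close to the margin.
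\end{abstract}

\section{Introduction}

An online experiment with many factors should release its traffic once the treatment effect $\psi\in\mathbb R^q$ is known to be negligible, and should otherwise estimate $\psi$ well. \citet{YZZ} propose to choose the allocation and the e-value for this task together. They test $\|\psi\|\ge\Delta$ against $\|\psi\|\le\Delta-\rho$ with $q$ fixed. Among fixed designs, they show that a block-orthogonal isotropic design is optimal for estimation and first-order optimal for testing, with worst-case expected log-evidence about $n\rho^2/2$. They call this \emph{double optimality}.

An online platform, however, sees responses before it allocates further traffic. \citet{YZZ} find no gain from adaptation under a criterion that takes the worst effect separately in every batch. If one effect vector governs the whole experiment, its direction can be learned and then exploited. The joint problem is then a maximization over all adaptive designs and all e-values.

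This problem is difficult when $q$ is large. The classical theory of sequential design assumes that the parameter is learned at negligible cost. Here the direction of $\psi$ may never be learned accurately, although its length can be tested with high power. A sharp bound must account for every way of using partial knowledge of the direction.

Our approach is to compare whole experiments. We show that the likelihood of any adaptive design, averaged over a sphere, is a positive mixture of functions from one fixed family. The mixing variable defines a scalar experiment that is more informative than every design. This settles the high-dimensional regime. A second mixture representation settles the transition to the classical regime.

\textbf{Related work}.
The growth criterion is due to \citet{GHK}. \citet{KK} construct e-processes for equivalence testing with a given sampling scheme. The max--min rate for sequential design goes back to \citet{Chernoff}, with modern versions by \citet{GK} and \citet{DS}. These results fix the instance and let the error level tend to zero. \citet{SJR} show that such rates can mislead at moderate confidence. \citet{Kiefer} observed that symmetrical designs lose their optimality for testing once randomization is allowed.

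The closest results concern norm estimation in linear bandits. \citet{MXJ} estimate $\|\psi\|$ to accuracy $\rho$ with error probability $\alpha$ from $O(q\log(1/\alpha)/\rho^2)$ adaptive unit-length measurements. At fixed confidence, \citet{Meisami} proves that the optimal orders are $q^{3/2}/\rho^2$, $q\log q/\rho^2$ and $q/\rho^2$ for deterministic, randomized and adaptive designs. He also uses a second measurement direction computed from first-stage data, as we do. These bounds hold up to constants and in the worst case over $\|\psi\|$. We obtain the leading constant at each radius and separation. The resulting budget can be smaller than the worst-case order by a factor of order $q$.

\textbf{Our contributions}.
The first is an exact finite-sample domination theorem for all adaptive designs under a trace budget (Theorem~\ref{thm:universal}). It gives explicit limits on evidence and on unbiased estimation of $\|\psi\|^2$.

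The second is the first-order solution of the joint problem as $n\Delta^2\to\infty$, with no restriction on $q$ or $\rho$ (Theorem~\ref{thm:growth}). The solution allows any prescribed estimation efficiency below one. It therefore gives the trade-off between the two objectives and the exact range of double optimality (Theorem~\ref{thm:double}).

The third is a sharp law for the expected stopping time as $\alpha\to0$, uniform in the dimension (Theorem~\ref{thm:seq}). Chernoff's constant is one of its limiting cases. All proofs are in the Appendix.

\section{Preliminaries}

\subsection{Problem Setup}

Let $q\ge2$. Batch $t$ has responses
\[
\mathbf Y_t=\mathbf X_t\psi+\mathbf Z_t\lambda+\mathbf J_t\theta+\varepsilon_t ,
\]
with independent standard normal errors. The rows of $\mathbf J_t$ are the Kronecker products of the rows of $\mathbf X_t$ and $\mathbf Z_t$. The block effects $\lambda$ and interactions $\theta$ are unrestricted nuisance parameters.

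An \emph{adaptive design} chooses the real matrices $(\mathbf X_t,\mathbf Z_t)$, and decides when to stop, as measurable functions of the past and of an independent random seed. Put
\[
M=\sum_t\mathbf X_t^\top\mathbf X_t,\qquad S=\sum_t\mathbf X_t^\top\mathbf Y_t .
\]
The design has \emph{budget} $n>0$ if $\tr M\le nq$ on every path. This is the information budget of \citet{YZZ}, and $n$ runs of a two-level design spend exactly this amount. We assume that only finitely many batches are run within any finite budget.

Any matrix $M_t\succeq0$ can be realized free of nuisance. Run each treatment row at two opposite blocking profiles $\pm z$. Then $\mathbf X_t^\top\mathbf Z_t=0$ and $\mathbf X_t^\top\mathbf J_t=0$, so the batch score is conditionally $\mathcal N(M_t\psi,M_t)$. Rows along the eigenvectors of $M_t$, each of squared length at most $q$, achieve this in at most $\tr M_t/q+2\operatorname{rank}M_t$ runs. All our constructions are block-orthogonal in this way. For impossibility results we set $\lambda=0$ and $\theta=0$.

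\subsection{The Adaptive Growth Criterion}

The hypotheses are $\mathcal H_0:\|\psi\|\ge\Delta$ and $\mathcal H_1:\|\psi\|\le r$, where $0\le r<\Delta$. Write
\[
\rho=\Delta-r,\qquad D=\Delta^2-r^2,\qquad \delta=D/\Delta^2,\qquad \Lambda(u)=u-\log(1+u).
\]
An e-variable is a statistic $E\ge0$ with expectation at most one throughout $\mathcal H_0$. For $0\le f<1$, define
\[
\Gamma_n(f)=\sup_{\text{design}}\ \sup_E\ \inf_{\mathcal H_1}\ \E\log E .
\]
The first supremum is over adaptive designs with budget $n$ that satisfy $M\succeq fnI$ on every path. The information matrix must thus have efficiency at least $f$, relative to the isotropic matrix $nI$, for each of the A-, D- and E-criteria. The unconstrained value is $\Gamma_n(0)$.

\section{A Universal Experiment and a Two-Batch Design}

\subsection{The Limit on All Adaptive Designs}

Let $\bar P_v$ be the law of the data when the nuisance parameters vanish and $\psi$ is uniform on the sphere $\|\psi\|^2=v$. Let $Q_v$ be the law of $A=vB$, where
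\begin{equation}\label{eq:Q}
K\sim\operatorname{Poisson}(nv/2),\qquad B\mid K\sim\operatorname{Beta}(K,q/2),
\end{equation}
and $B=0$ when $K=0$.

\begin{theorem}[Universal experiment]\label{thm:universal}
For every $n>0$, $q\ge2$ and adaptive design with budget $n$, there is a Markov kernel that maps $Q_v$ to $\bar P_v$ for all $v\ge0$ simultaneously.
\end{theorem}

This is domination in the sense of \citet{Blackwell}. From the single number $A$, without knowing $v$, one can simulate the entire transcript of any adaptive design. Every lower bound on risk for a decision about $v$ in the experiment \eqref{eq:Q} therefore holds for all designs.

\begin{corollary}[Finite-sample bounds]\label{cor:exact}
\begin{enumerate}[(i)]
\item With $R=B/(1-B)$ computed at $v=r^2$,
\[
\Gamma_n(0)\le \frac{nD}{2}-\frac{q-2}{2}\,\E\log(1+\delta R).
\]
\item Let $q\ge5$ and $v>0$. Under any adaptive design with budget $n$, every unbiased estimator $\hat v$ of $\|\psi\|^2$ satisfies
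\[
\sup_{\|\psi\|^2=v}\Var_\psi\hat v\ \ge\ \left\{\frac{(q-2)n}{(q-4)v}+\frac{n^2}{2(q-4)}\right\}^{-1}.
\]
If $nv\to\infty$ and $nv/q^2\to0$, a two-batch design and an unbiased estimator tuned to $v$ attain this bound up to a factor $1+o(1)$.
\end{enumerate}
\end{corollary}

\subsection{Joint Design and Inference}\label{sec:two}

The first batch has information $mI$ and yields $\hat\psi\sim\mathcal N(\psi,I/m)$. The second has precision $k$ along $u=\hat\psi/\|\hat\psi\|$ and yields $V\mid\hat\psi\sim\mathcal N(u^\top\psi,1/k)$.

To meet budget $n$ and efficiency $f$, take $0<m<n$, put $\bar m=\max(m,fn)$, and give the second batch information $(\bar m-m)I+q(n-\bar m)uu^\top$. Its precision along $u$ is
\[
k_f(m)=nq-m-(q-1)\max(m,fn).
\]
The two isotropic parts are prespecified. Together they give an estimator with law exactly $\mathcal N(\psi,I/\bar m)$.

For $0\le x\le y\le1$ with $y>0$, put $\gamma=m(1-x)$ and $\mu=m(1-x^2/y)\ge0$. Define
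\begin{equation}\label{eq:E}
\log E=-\gamma\|\hat\psi\|V+\frac12\Big\{m(1-y)-\frac{\gamma^2}{k}\Big\}\|\hat\psi\|^2+\frac q2\log y+\frac{\mu\Delta^2}{2}.
\end{equation}

\begin{proposition}[Two-batch e-value]\label{prop:E}
Let $v=\|\psi\|^2$ and
\[
\Pi(v)=q\Lambda(y-1)+\frac{mv(y-x)^2}{y}+\frac{\gamma^2(v+q/m)}{k}.
\]
Then $\E_\psi E=e^{\mu(\Delta^2-v)/2}$, so $E$ is an e-variable for $\mathcal H_0$. Moreover,
\[
2\E_\psi\log E=\mu(\Delta^2-v)-\Pi(v),\qquad \Var_\psi\log E\le2(1+m/k)\Pi(v).
\]
\end{proposition}

The expected logarithm decreases in $v$, so the worst alternative has $v=r^2$. Choosing $x=y(1-\delta)$ and optimizing the remaining parameters gives the worst-case growth
\begin{equation}\label{eq:G}
G_n(f)=\frac12\sup_{\substack{0<m<n\\0<y\le1}}
\left\{\gamma D-\frac{\gamma^2(r^2+q/m)}{k_f(m)}-q\Lambda(y-1)\right\},
\qquad \gamma=m\{1-y(1-\delta)\}.
\end{equation}

\section{Optimality for Testing and Estimation}

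\subsection{Minimax Optimality for Testing}

Limits are taken along arbitrary sequences of $(n,q,\Delta,r)$, with $f$ fixed. Define
\begin{align*}
H_n&=\frac12\Big\{nD-q\log\Big(1+\frac{nr^2\delta}{q}\Big)\Big\}
=\frac12\Big\{nD\delta+q\Lambda\Big(\frac{nr^2\delta}{q}\Big)\Big\},\\
C_n(f)&=\frac12\sup_{0<\gamma<n}\Big\{\gamma D-\frac{\gamma^2r^2}{k_f(\gamma)}\Big\}.
\end{align*}
In particular,
\[
C_n(0)=\frac n2\Big(\sqrt{D+r^2/q}-r/\sqrt q\Big)^2 ,
\]
which is $n$ times Chernoff's rate for this problem.

\begin{theorem}[Adaptive minimax growth]\label{thm:growth}
Fix $f\in[0,1)$. The inequality $G_n(f)\le\Gamma_n(f)$ always holds. If $n\Delta^2\to\infty$, then
\[
\Gamma_n(f)\le\{1+o(1)\}G_n(f)+o(1).
\]
Still assuming $n\Delta^2\to\infty$, the value has the following forms.
\begin{enumerate}
\item[\textup{(H)}] If $q^2/(n\Delta^2)+q\delta\to\infty$, then $\Gamma_n(f)\sim G_n(f)\sim H_n$.
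\item[\textup{(L)}] If $q^2/(n\Delta^2)\to0$, then $\Gamma_n(f)\sim G_n(f)\sim C_n(f)$.
\end{enumerate}
\end{theorem}

Thus two batches achieve, to first order, all that unlimited adaptation can achieve. The additive $o(1)$ is needed only in the window $n\Delta^2\asymp q^2$, $q\delta=O(1)$, where \eqref{eq:G} interpolates between the two forms.

Non-adaptive designs, randomized or not, have growth at most $n\rho^2/2$; see Appendix~\ref{app:facts}. To compare, let $\delta\to0$. In regime (H), if $nD/q\to0$, then
\[
\Gamma_n(0)\sim\frac{n\rho^2}{2}\Big(4+\frac{2n\Delta^2}{q}\Big).
\]
Adaptation gains a factor of four even when $n\Delta^2\ll q$, although the first batch is then almost orthogonal to $\psi$. For fixed $q$, regime (L) gives
\begin{equation}\label{eq:frontier}
\Gamma_n(f)\sim\frac{n\rho^2}{2}\{q-(q-1)f\}.
\end{equation}

\subsection{The Range of Double Optimality}

Call a sequence of problems \emph{doubly optimal} if $\Gamma_n(f)/\Gamma_n(0)\to1$ for every fixed $f<1$. This means that nearly full estimation efficiency costs no first-order evidence.

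\begin{theorem}[Criterion for double optimality]\label{thm:double}
Suppose $n\Delta^2\to\infty$. The sequence is doubly optimal if and only if
\[
\Xi=\frac{q\,(D+q/n)}{r^2}\longrightarrow\infty ,
\]
where $\Xi=\infty$ when $r=0$.
\end{theorem}

For fixed $q$ and $\Delta$ with $\rho\to0$, which is the setting of \citet{YZZ}, the criterion fails. Their results for fixed designs are unaffected. Among adaptive designs, however, \eqref{eq:frontier} shows a linear trade-off, with their growth rate at the end $f\uparrow1$. Double optimality returns in regime (H). There a nearly optimal design spends almost all of its budget isotropically and the remainder along the estimated effect.

\section{Sequential Implementation and Anytime-Validity}

A sequential test is an adaptive design with a rule for stopping and rejecting $\mathcal H_0$. Let $\tau$ be the budget $\tr M/q$ spent at rejection, with $\tau=\infty$ if it never rejects. The test has level $\alpha$ if $P(\tau<\infty)\le\alpha$ throughout $\mathcal H_0$. Write $G(n,r)$ for $G_n(0)$ at inner radius $r$, and put
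\[
L=\log(1/\alpha),\qquad N_\alpha(r)=\inf\{n>0:G(n,r)\ge L\}.
\]

\begin{theorem}[Stopping time, uniformly in the dimension]\label{thm:seq}
\begin{enumerate}[(i)]
\item Along any sequence of $(q,\Delta,r,\alpha)$ with $\alpha\to0$, all level-$\alpha$ tests satisfy
\[
\sup_{\|\psi\|=r}\E_\psi\tau\ge\{1-o(1)\}N_\alpha(r).
\]
\item There are absolute constants $C$ and $\alpha_0>0$ with the following property. For $\alpha\le\alpha_0$ there are a block-orthogonal design and an e-process for $\mathcal H_0$, depending only on $(q,\Delta,\alpha)$, whose first passage above $1/\alpha$ satisfies
\[
\E_\psi\tau\le\exp\Big\{C\Big(L^{-1/13}+\frac{\log\log(e/\delta)}{L}\Big)\Big\}N_\alpha(r)
\]
for every $\psi$ with $r=\|\psi\|<\Delta$ and all nuisance parameters.
\end{enumerate}
\end{theorem}

The bounds match whenever $\log\log(e/\delta)=o(L)$, and the procedure does not need to know $r$. It alternates small pilot studies with confirmatory runs of \eqref{eq:E}, following the explore-then-verify pattern of \citet{Karnin}. The remainder term is not optimized.

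For fixed $q$, the time $N_\alpha(r)$ is asymptotic to Chernoff's time $nL/C_n(0)$. In high dimension the two differ. For example, if $\delta$ is fixed and $1\ll L\ll q$, Chernoff's time is asymptotic to $2L/D$, while the optimal time is asymptotic to $2L/(D\delta)$.

\section{Conclusion}

For Euclidean equivalence testing under a trace budget, one scalar experiment bounds all adaptive designs, and two batches attain the optimal evidence to first order. The quantity $\Xi$ determines whether testing and estimation compete.

Our results assume Gaussian errors with known variance and real treatment levels. The impossibility results also apply to two-level designs, but need not be sharp for them: an effect along a coordinate axis limits their growth to $n\rho^2/2$. Other equivalence regions and unknown variance are not treated here.

\appendix
\section{Proofs}

\subsection{Elementary facts}\label{app:facts}

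We have $\Lambda(u)=u^2\int_0^1(1-t)(1+tu)^{-2}dt$. The function $\Lambda$ is convex, and $\Lambda(u)/u^2$ is decreasing. We use the following bounds without further comment:
\begin{align*}
&\frac{u^2}{2(1+u)}\le\Lambda(u)\le\frac{u^2}{2},
&&\Lambda(tu)\le\max(t,t^2)\Lambda(u) &&(u,t\ge0),\\
&\frac{u^2}{2}\le\Lambda(-u)\le\frac{u^2}{2(1-u)},
&&\Lambda(-tu)\le t^2\Lambda(-u) &&(0\le u<1,\ 0\le t\le1).
\end{align*}

With zero nuisance, the likelihood relative to $\psi=0$ is
$\mathcal L(\psi)=\exp(S^\top\psi-\psi^\top M\psi/2)$, since the design and stopping rules cancel. For $h=\psi-\psi'$,
\begin{equation}\label{eq:llr}
\log\frac{\mathcal L(\psi)}{\mathcal L(\psi')}=h^\top(S-M\psi)+\tfrac12h^\top Mh .
\end{equation}
If $\E_\psi\tr M<\infty$, the first term is a stopped $L^2$-bounded martingale under $P_\psi$, with mean zero and variance $\E_\psi h^\top Mh$. Hence
\begin{equation}\label{eq:kl}
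\KL(P_\psi\|P_{\psi'})=\tfrac12h^\top(\E_\psi M)h .
\end{equation}

If $P$ is a mixture of null laws and $Q$ is a mixture of alternatives, Jensen's inequality gives, for every e-variable,
\begin{equation}\label{eq:entropy}
\inf_{\mathcal H_1}\E\log E\le\E_Q\log E\le\KL(Q\|P).
\end{equation}
Taking $\psi=ru$ and $\psi'=\Delta u$ for a unit vector $u$ yields
\begin{equation}\label{eq:twopoint}
\Gamma_n(f)\le\tfrac12n\rho^2\{q-(q-1)f\}.
\end{equation}
For a non-adaptive design, $\E_\psi M$ does not depend on $\psi$. Choosing $u$ along its smallest eigenvalue gives the bound $n\rho^2/2$.

\subsection{Proof of Theorem~\ref{thm:universal}}

The density of $\bar P_v$ with respect to $P_0$ is the average $p(v)$ of $\mathcal L$ over the sphere $\|\psi\|^2=v$. Fix the data. Let $m_1\ge\dots\ge m_q$ be the eigenvalues of $M$, and $S_j$ the corresponding coordinates of $S$. Polar coordinates and a Gaussian integral give, for $z>0$,
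\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-zv/2}v^{q/2-1}p(v)\,dv
=2^{q/2}\Gamma(q/2)\prod_{j=1}^q(z+m_j)^{-1/2}\exp\Big\{\frac{S_j^2}{2(z+m_j)}\Big\}.
\end{equation}
Here and in the display for $\nu^*$ below, $\Gamma$ is Euler's function. For $x>0$ define
\[
\varphi(x)=\frac{\tr e^{(nI-M)x/2}-q}{2x}+\frac14S^\top e^{(nI-M)x/2}S .
\]
Since $\tr(nI-M)\ge0$, Jensen's inequality gives $\varphi\ge0$. This is the only use of the budget. The function $\varphi$ is bounded on bounded intervals.

Replace $z$ by $z-n$ in \eqref{eq:laplace} and apply Frullani's integral. For $z>n$,
\[
\int_0^\infty e^{-zv/2}v^{q/2-1}e^{nv/2}p(v)\,dv
=\Big(\int_0^\infty e^{-zv/2}v^{q/2-1}dv\Big)\exp\Big\{\int_0^\infty e^{-zx/2}\varphi(x)\,dx\Big\}.
\]
The last factor is the Laplace transform of a positive measure $\nu$, which has a unit atom at zero and density $\sum_{i\ge1}\varphi^{*i}/i!$. Uniqueness of Laplace transforms and continuity in $v$ give
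\begin{equation}\label{eq:mixture}
p(v)=\int u_v(a)\,\nu(da),\qquad u_v(a)=e^{-nv/2}(1-a/v)^{q/2-1}\mathbf 1\{a<v\}.
\end{equation}
This also holds at $v=0$ with $u_0(a)=\mathbf 1\{a=0\}$.

Write $\nu_\omega$ for the measure attached to data $\omega$, and let $\bar\nu=\E_0\nu_\omega$. Since $\E_0p(v)=1$,
\[
\int_{[0,v)}(v-a)^{q/2-1}\bar\nu(da)=v^{q/2-1}e^{nv/2}\qquad(v>0).
\]
This equation makes $\bar\nu$ locally finite and determines its Laplace transform. On the other hand, \eqref{eq:Q} says that $Q_v(da)=u_v(a)\nu^*(da)$, where $\nu^*$ has a unit atom at zero and density
\[
\sum_{j\ge1}\frac{\Gamma(j+q/2)}{\Gamma(j)\Gamma(q/2)}\frac{(n/2)^j}{j!}\,a^{j-1}.
\]
Thus $\nu^*$ solves the same equation, and $\bar\nu=\nu^*$.

Disintegrate $P_0(d\omega)\nu_\omega(da)=\nu^*(da)\mathcal K(a,d\omega)$. Multiplying by $u_v(a)$ and integrating over $a$ gives $\bar P_v=Q_v\mathcal K$, by \eqref{eq:mixture}. \qed

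\subsection{Proofs of Proposition~\ref{prop:E} and Corollary~\ref{cor:exact}}

Write $\hat\psi=\psi+\xi/\sqrt m$ and $\|\hat\psi\|V=\hat\psi^\top\psi+\chi$. Here $\chi=\|\hat\psi\|\zeta/\sqrt k$, and $\xi,\zeta$ are independent standard normal. Thus $\E\chi^2=(v+q/m)/k$.

\begin{proof}[Proof of Proposition~\ref{prop:E}]
Integrating over $\zeta$ cancels the term $\gamma^2/k$ in \eqref{eq:E}. The remaining Gaussian integral is
\[
\E\exp\{-\gamma\hat\psi^\top\psi+m(1-y)\|\hat\psi\|^2/2\}=y^{-q/2}e^{-\mu v/2},
\]
which proves the first claim. The mean of $\log E$ follows from $\E\hat\psi^\top\psi=v$ and $\E\|\hat\psi\|^2=v+q/m$.

Up to a constant, $\log E$ is the sum of
\[
\sqrt m(x-y)\xi^\top\psi+\tfrac12(1-y)\|\xi\|^2
\qquad\text{and}\qquad
-\gamma\chi-\frac{\gamma^2\|\hat\psi\|^2}{2k}.
\]
The first has variance $mv(y-x)^2+q(1-y)^2/2\le\Pi(v)$. The second has variance
\[
\frac{\gamma^2(v+q/m)}{k}+\frac{\gamma^4}{4k^2}\Big(\frac{4v}{m}+\frac{2q}{m^2}\Big)
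\le\Big(1+\frac mk\Big)\frac{\gamma^2(v+q/m)}{k}.
\]
The variance of the sum is at most twice the sum of the variances. Bounding the first variance by the first two terms of $\Pi(v)$ gives the stated inequality.
\end{proof}

For $x=y(1-\delta)$ we have $\mu D-mr^2(y-x)^2/y=\gamma D$. This gives \eqref{eq:G} and $G_n(f)\le\Gamma_n(f)$. Letting $m\downarrow0$ with $y=1$ shows that $G_n(f)\ge0$.

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Under $Q_{r^2}$, the log-likelihood ratio against $Q_{\Delta^2}$ is
\begin{equation}\label{eq:lu}
\ell^*=\frac{nD}{2}-\frac{q-2}{2}\log(1+\delta R).
\end{equation}
Part (i) follows from \eqref{eq:entropy}, Theorem~\ref{thm:universal} and data processing.

Under $Q_v$, the variable $R$ is distributed as $\chi^2_{2K}/\chi^2_q$ with independent numerator and denominator. For $q\ge5$ and $v>0$, the variable $T=(q-2)R/(nv)$ therefore satisfies
\begin{equation}\label{eq:T}
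\E T=1,\qquad \Var T=\frac{2}{q-4}+\frac{4(q-2)}{(q-4)nv}.
\end{equation}
For $0<v'<v$,
\[
\frac{dQ_{v'}}{dQ_v}=e^{n(v-v')/2}\Big\{1-\frac{v-v'}{v'}R\Big\}_+^{q/2-1}.
\]
As $v'\uparrow v$, this differs from one by $O\{(v-v')(1+R)\}$. Dominated convergence gives
$\chi^2(Q_{v'}\|Q_v)/(v-v')^2\to n^2\Var(T)/4$.
By Cauchy--Schwarz and data processing, an unbiased estimator satisfies
$(v-v')^2\le\Var_{\bar P_v}(\hat v)\,\chi^2(Q_{v'}\|Q_v)$. This proves the lower bound in (ii).

For attainment, use the unbiased estimators
\begin{equation}\label{eq:est}
\begin{aligned}
\hat v_1&=\|\hat\psi\|V=v+\xi^\top\psi/\sqrt m+\chi,\\
\hat v_2&=2\|\hat\psi\|V-\|\hat\psi\|^2+q/m=v+(q-\|\xi\|^2)/m+2\chi .
\end{aligned}
\end{equation}
The three distinct error terms are uncorrelated. Weights proportional to $m/v$ and $m^2/(2q)$ give variance at most
\[
\{m/v+m^2/(2q)\}^{-1}+4(v+q/m)/k .
\]
Take $m=(1-\eta)n$ and $k=\eta nq$. The ratio of the second term to the first is
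$O\{\eta^{-1}(1/q+1/(nv)+nv/q^2)\}$. This tends to zero if $\eta\to0$ slowly enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:growth}}

Every sequence with $n\Delta^2\to\infty$ has a subsequence in regime (H), in regime (L), or in the window
\[
\text{(W)}\qquad n\Delta^2\asymp q^2,\qquad q\delta=O(1).
\]
It suffices to treat these three cases.

\subsubsection*{Regime (H)}

Here $q\to\infty$.

\emph{Lower bound.} Fix $0<\eta<1-f$. In \eqref{eq:G} take $m=(1-\eta)n$ and $y=1/(1+s\delta)$, where $s=mr^2/q$. This $y$ maximizes $\gamma D-q\Lambda(y-1)$, and the maximum is $2H_m\ge2(1-\eta)^2H_n$. The remaining term of \eqref{eq:G} is at most
\[
\frac{\delta^2(1+s)^3}{\eta(1+s\delta)^2},
\qquad\text{while}\qquad
2H_m\ge m\Delta^2\delta^2+\frac{qs^2\delta^2}{2(1+s\delta)} .
\]
Their ratio is at most $8/(\eta m\Delta^2)$ if $s\le1$, and at most $16/\{\eta(q/s+q\delta)\}$ if $s>1$. Both bounds tend to zero, since $q/s\ge q^2/(n\Delta^2)$. Hence $G_n(f)\ge\{1-o(1)\}H_n$.

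\emph{Upper bound.} We show that, under $Q_{r^2}$,
\begin{equation}\label{eq:tailH}
\E\ell^*\le\{1+o(1)\}H_n,\qquad \ell^*\le\{1+o(1)\}H_n+O_p(\sqrt{H_n}).
\end{equation}
Pass to a subsequence on which $nr^2$ is bounded or tends to infinity. In the first case $\delta\to1$, and $\ell^*\le nD/2\le H_n/\delta$.

In the second case, \eqref{eq:T} gives $\sigma^2:=\Var T=O\{1/q+1/(nr^2)\}\to0$. Put $a=\delta\E R=nr^2\delta/(q-2)$ and
\[
\ell_0=\tfrac12\{nD\delta+(q-2)\Lambda(a)\}\le\frac{q}{q-2}H_n .
\]
By \eqref{eq:lu},
\[
\E\ell^*=\tfrac12\{nD\delta+(q-2)\E\Lambda(aT)\}\le\ell_0\,\E\max(T,T^2)=\{1+o(1)\}\ell_0 .
\]
With $b=a/(1+a)$ we also have
\[
\ell^*=\ell_0-\frac{q-2}{2}\log\{1+b(T-1)\}=\ell_0+O_p(qb\sigma).
\]
Finally, $(qb\sigma)^2=O\{q\Lambda(a)+nr^2\delta^2\}=O(H_n)$. This proves \eqref{eq:tailH}, and Corollary~\ref{cor:exact}(i) gives $\Gamma_n(f)\le\{1+o(1)\}H_n$.

\subsubsection*{Regime (L)}

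\emph{Upper bound.} We prove, for all parameter values, that
\begin{equation}\label{eq:chernoff}
\inf_{\|\psi'\|=\Delta}(\psi-\psi')^\top\bar M(\psi-\psi')\le2C_n(f)
\end{equation}
whenever $\|\psi\|=r$, $\bar M\succeq fnI$ and $\tr\bar M\le nq$. With \eqref{eq:kl} and \eqref{eq:entropy}, this gives $\Gamma_n(f)\le C_n(f)$.

For $r=0$, the left side is at most $n\Delta^2=2C_n(f)$. Otherwise write $\psi=ru$, $a=u^\top\bar Mu$ and $b=(nq-a)/(q-1)\ge fn$. Average over $\psi'=tu+\sqrt{\Delta^2-t^2}\,\omega$, with $\omega$ a uniform unit vector orthogonal to $u$. The infimum is then at most
\[
a(t-r)^2+b(\Delta^2-t^2)\qquad\text{for every }|t|\le\Delta .
\]
If $ab=0$, this can be made zero. If not, take $\gamma=\min(b,a\rho/\Delta)$ and $t=ar/(a-\gamma)\le\Delta$. Either $\gamma=b$ or $t=\Delta$, so the last display equals $\gamma D-\gamma^2r^2/(a-\gamma)$. Since $0<a-\gamma\le k_f(\gamma)$, we have $\gamma<n$, and \eqref{eq:chernoff} follows.

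\emph{Lower bound.} On $[0,n]$ the function $k_f$ is concave and decreasing, with $k_f(n)=0$ and $k_f(0)\ge(1-f)nq$. Put $w=\min(1,q\delta)$ and $c=(1-f)/4$. The choice $\gamma=cnw$ shows that $2C_n(f)\ge cnwD/2$.

Fix $0<\eta\le c/8$. Let $\gamma_*$ attain at least a fraction $1-\eta$ of the supremum defining $C_n(f)$. Then $\gamma_*\ge cnw/4$. Positivity of the objective gives $\gamma_*r^2<Dnq$, and hence $\gamma_*\le2nw$. Set
\[
\gamma=(1-2\eta)\gamma_*,\qquad m=\gamma+\eta n(1-\delta),\qquad y=\eta n/m .
\]
Then $\gamma\ge\eta n\delta$. It follows that $\eta n\le m<n$, $\eta\le y\le1$ and $1-y\le2w/\eta$. Also $\gamma=m\{1-y(1-\delta)\}$, as \eqref{eq:G} requires. Concavity gives
\[
k_f(m)\ge(1-2\eta)k_f(\gamma_*)+\eta k_f(0).
\]
Therefore $\gamma D-\gamma^2r^2/k_f(m)\ge2(1-2\eta)(1-\eta)C_n(f)$.

The other terms of \eqref{eq:G} satisfy
\[
\frac{\gamma^2q}{mk_f(m)}+q\Lambda(y-1)=O_{\eta,f}(qw^2).
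\]
This is $o\{C_n(f)\}$, because $qw^2/(nwD)\le q^2/(n\Delta^2)\to0$. Let $\eta\downarrow0$.

\subsubsection*{The window (W)}

Here $q\to\infty$, $v:=r^2\sim\Delta^2$ and $nD/q\asymp q\delta=O(1)$.

\emph{Step 1: the value.} For $m,k>0$ define
\[
W(m,k)=\frac12\min_{\substack{D_1,D_2\ge0\\D_1+D_2=D}}\Big\{\frac{kD_1^2}{4v}+q\Lambda\Big(\frac{mD_2}{q}\Big)\Big\}.
\]
This is increasing in both arguments, and $W(cm,ck)\le c^2W(m,k)$ for $c\ge1$. The first-order condition gives $D_1=2mtv/k$ and $mD_2/q=t/(1-t)$ for some $t\in(0,1)$. Substitution yields
\[
2W(m,k)=mtD-\frac{m^2t^2v}{k}-q\Lambda(-t),\qquad
\frac{mD}{q}=t\Big(\frac{2m^2v}{kq}+\frac1{1-t}\Big).
\]
If $m\asymp n$ and $k\asymp nq$, then $t$ is bounded away from one, $t\asymp q\delta$, and $W\asymp qt^2\asymp nq\rho^2$.

In particular $t\ge\delta$ eventually, so $y=(1-t)/(1-\delta)\in[1-t,1]$ is admissible in \eqref{eq:G}. It gives $\gamma=mt$, and the extra term $\gamma^2q/(mk)$ is $O(t^2)=o(W)$. Hence
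\begin{equation}\label{eq:GW}
G_n(f)\ge\{1-o(1)\}W(m,q(n-m))\asymp nq\rho^2 ,
\end{equation}
uniformly over $m\ge fn$ with $m/n$ in a compact subset of $(0,1)$.

\emph{Step 2: adding information.} Take any admissible design and fix $\epsilon\in(0,1)$. Append a batch with information $\epsilon nI$, which can only increase the divergence. From now on $M$, $S$, $p$ and $\bar P_v$ refer to the enlarged design. Let $m$ be the mean of $m_2,\dots,m_q$, and put $\kappa=q\{(1+2\epsilon)n-m\}$. For large $q$,
\[
(f+\epsilon)n\le m\le(1+\epsilon)n,\qquad m_1<\kappa,\qquad \epsilon nq\le\kappa\le3nq .
\]
Put $c=1+3\epsilon/(1-f)$ and $m'=\max(fn,m/c)$. Then $m\le cm'$ and $\kappa\le cq(n-m')$, and $m'/n$ lies in a fixed compact subset of $(0,1)$. By \eqref{eq:GW}, on every path,
\begin{equation}\label{eq:WG}
W(m,\kappa)\le\{c^2+o(1)\}G_n(f).
\end{equation}
Below, implied constants may depend on $f$, $\epsilon$ and the bounds in (W). They do not depend on the small parameter $\eta$ introduced in Step 4. All estimates are uniform over designs.

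\emph{Step 3: a second mixture representation.} For positive arguments define
\[
g(w)=w^{(q-3)/2}\,\E_\omega\exp\Big(-\frac w2\sum_{j\ge2}m_j\omega_j^2\Big),\qquad
h_b(x)=x^{-1/2}e^{-\kappa x/2}\cosh(b\sqrt x),
\]
and set both functions to zero otherwise. Here $\omega$ is uniform on the unit sphere of $\mathbb R^{q-1}$. The logarithm of the expectation in $g$ is convex in $w$, with derivative in $[-m/2,-\epsilon n/2]$.

At $z/2$, the Laplace transforms of $g$ and $h_b$ are constant multiples of
\[
\prod_{j\ge2}(z+m_j)^{-1/2}\qquad\text{and}\qquad(z+\kappa)^{-1/2}e^{b^2/\{2(z+\kappa)\}}.
\]
Given the data, let $b\ge0$ have the law defined by
\[
b^2=(\kappa-m_1)\chi_1^2+\sum_{j=1}^q(\kappa-m_j)\chi^2_{2K_j},\qquad
K_j\sim\operatorname{Poisson}\Big(\frac{S_j^2}{2(\kappa-m_j)}\Big),
\]
with independent summands. Their moment generating functions give
\[
\E_b\Big[(z+\kappa)^{-1/2}e^{b^2/\{2(z+\kappa)\}}\Big]
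=(z+m_1)^{-1/2}\exp\Big\{\sum_j\frac{S_j^2}{2(z+m_j)}\Big\}.
\]
Comparison with \eqref{eq:laplace}, and continuity, show that for all $v'>0$,
\[
p(v')=c_q\,(v')^{1-q/2}\int_0^{v'}g(w)\,\E_bh_b(v'-w)\,dw .
\]

Draw the data from $\bar P_v$. Then draw $(b,w)$ from the probability law proportional to this integrand at $v'=v$, and put $x=v-w$. For functions $d_1,d_2$ of the data with a deterministic sum $d>-v$, define
\[
U(d_1,d_2)=\Big(1+\frac dv\Big)^{1-q/2}\,\frac{h_b(x+d_1)}{h_b(x)}\,\frac{g(w+d_2)}{g(w)} .
\]
Translating the integration variable gives
\begin{equation}\label{eq:shift}
\E\{U(d_1,d_2)\mid\text{data}\}\le\frac{p(v+d)}{p(v)},\qquad\text{and hence}\qquad\E U(d_1,d_2)\le1 .
\end{equation}

\emph{Step 4: a typical event.} Fix a small $\eta>0$. We claim that
\[
\mathcal A=\{(1-\eta)q/m\le w\le\eta v,\ \ b\le(1+\eta)\kappa\sqrt v\}
\]
has probability tending to one. Take $d=q^{3/4}/n$, so that $nd\to\infty$, $md/q\to0$ and $qd/v\to0$. Outside $\mathcal A$ one of three cases occurs.
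\begin{itemize}
\item If $w<(1-\eta)q/m$, then
\[
\log U(0,d)\ge\frac{q-3}{2}\log\Big(1+\frac{md}{(1-\eta)q}\Big)-\frac{md}{2}-o(1)\to\infty .
\]
\item If $w>\eta v$, then
\[
\log U(0,-d)\ge\frac{q-3}{2}\log\Big(1-\frac{d}{\eta v}\Big)+\frac{\epsilon nd}{2}\to\infty .
\]
\item If $w\le\eta v$ and $b>(1+\eta)\kappa\sqrt v$, then for $x'\in[(1-\eta)v,v+d]$,
\[
(\log h_b)'(x')=-\frac1{2x'}-\frac\kappa2+\frac{b\tanh(b\sqrt{x'})}{2\sqrt{x'}}\ge\{\eta-o(1)\}\frac\kappa2 ,
\]
because $\kappa v\to\infty$. Thus $\log U(d,0)\to\infty$.
\end{itemize}
The divergence is uniform in each case. Markov's inequality and \eqref{eq:shift} prove the claim.

\emph{Step 5: a three-point inequality.} Let $(D_1,D_2)$ be the minimizer in $W(m,\kappa)$, and put $\phi(t)=\log U(tD_1,tD_2)$ for $-\eta\le t\le1$. On $\mathcal A$ we have $D/w=O(1)$, so $\eta D\le w/2$ for small $\eta$. Also $x+tD_1\ge(1-2\eta)v$ eventually. Direct differentiation gives $(\log h_b)''(x')\ge-b/(4x'^{3/2})$. Dropping the convex terms of $\phi$, we obtain
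\[
\phi''(t)\ge-\{1+O(\eta)\}\frac{\kappa D_1^2}{4v}-\frac{qD_2^2}{2(w+tD_2)^2}.
\]
Now $\phi(0)=0$ and $D_2/w\le mD_2/\{(1-\eta)q\}=O(1)$. Taylor's formula therefore gives, on $\mathcal A$,
\[
\phi(1)-\phi'(0)\ge-\{1+O(\eta)\}W(m,\kappa),\qquad
\phi(-\eta)+\eta\phi'(0)\ge-O(\eta^2)W(m,\kappa).
\]
Consequently $\phi(1)+\phi(-\eta)/\eta\ge-\{1+O(\eta)\}W(m,\kappa)$.

Let $\mathcal B$ be the set of data on which $P(\mathcal A\mid\text{data})\ge e^{-\eta^2}$. Then $\bar P_v(\mathcal B)\to1$. On $\mathcal B$, Jensen's inequality and \eqref{eq:shift} give
\[
\log\frac{p(v+tD)}{p(v)}\ge-\eta^2+\E\{\phi(t)\mid\mathcal A,\text{data}\}.
\]
Put $\ell=\log\{p(r^2)/p(\Delta^2)\}$ and $\varrho=p(v-\eta D)/p(v)$. Combining $t=1$ and $t=-\eta$ with \eqref{eq:WG} yields
\begin{equation}\label{eq:tailW}
\ell\le\{c^2+O(\eta)+o(1)\}G_n(f)+2\eta+\frac{\varrho-1}{\eta}\qquad\text{on }\mathcal B .
\end{equation}
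Since $\E\varrho=1$, we have $\E\{(\varrho-1)\mathbf 1_{\mathcal B}\}\le\bar P_v(\mathcal B^c)\to0$.

It remains to control $\ell$ on $\mathcal B^c$. Under the uniform prior on the sphere of radius $r$,
\[
e^{-\ell}=\E\{\mathcal L(\Delta\psi/r)/\mathcal L(\psi)\mid\text{data}\}.
\]
Apply Jensen's inequality and \eqref{eq:llr} with $h=\psi-\Delta\psi/r$. Here $h^\top Mh\le2nq\rho^2=O\{G_n(f)\}$, so $\E\ell_+^2=O[\{1+G_n(f)\}^2]$. Cauchy--Schwarz gives $\E(\ell_+\mathbf 1_{\mathcal B^c})=o\{1+G_n(f)\}$. By \eqref{eq:entropy},
\[
\Gamma_n(f)\le\{c^2+O(\eta)+o(1)\}G_n(f)+2\eta+o(1).
\]
Let $\eta\downarrow0$ and then $\epsilon\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:double}}

Note that $\Xi=\{q\delta+q^2/(n\Delta^2)\}/(1-\delta)$.

Suppose $\Xi\to\infty$. Every subsequence has a further subsequence on which this numerator tends to infinity or stays bounded. In the first case regime (H) applies, and $H_n$ does not depend on $f$. In the second case $\delta\to1$ and $q$ is bounded, so regime (L) applies. Taking $\gamma$ close to $n$ then shows that $C_n(f)\sim nD/2$ for every $f$.

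Conversely, suppose $\Xi$ is bounded on a subsequence. We may assume that this subsequence lies in (W) or (L). By \eqref{eq:twopoint},
\[
\Gamma_n(f)\le\tfrac12nq\rho^2(1/q+1-f).
\]
In (W), we have $q\to\infty$, and \eqref{eq:GW} bounds $\Gamma_n(0)$ below by a constant times $nq\rho^2$. The ratio $\Gamma_n(f)/\Gamma_n(0)$ therefore stays below $1/2$ for $f$ close to one.

In (L), the quantity $s=qD/r^2\le\Xi$ is bounded, and
\[
C_n(0)=\frac{nq\rho^2}{2}\Big(\frac{\sqrt{1+s/q}+1}{\sqrt{1+s}+1}\Big)^2 .
\]
Since $q\ge2$,
\[
\frac{\Gamma_n(f)}{C_n(0)}\le\Big(\frac{\sqrt{1+s}+1}{\sqrt{2+s}+\sqrt2}\Big)^2+(1-f)(\sqrt{1+s}+1)^2 .
\]
For $f$ close to one this is bounded away from one, while $\Gamma_n(0)\sim C_n(0)$. \qed

\subsection{Proof of Theorem~\ref{thm:seq}}

Assume $L\ge1$ and write $N=N_\alpha(r)$. Scaling $m$ together with $n$ in \eqref{eq:G} gives
\begin{equation}\label{eq:scale}
G(cn,r)\ge c\,G(n,r)\qquad(c\ge1).
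\end{equation}
Dropping the middle term of \eqref{eq:G} gives
\[
G(n,r)\le H_n\le\min\Big\{\frac{nD}{2},\ \frac{nD^2}{2\Delta^2}+\frac{n^2D^2}{4q}\Big\}.
\]
Also $G(n,r)\le nqD^2/(2\Delta^2)$, by \eqref{eq:twopoint}. Hence $G(n,r)\ge L$ implies
\begin{equation}\label{eq:nlarge}
n\ge\frac{2L\Delta^2}{qD^2}\qquad\text{and}\qquad n\ge\min\Big\{\frac{L\Delta^2}{D^2},\frac{\sqrt{2qL}}{D}\Big\}.
\end{equation}
The choice $y=1$, $m=n/3$ gives $G(n,r)\ge\delta^2(m\Delta^2-1)/4$. Together with $G(n,r)\le nD/2$, this yields
\begin{equation}\label{eq:Nrange}
2L\le N\Delta^2\le15L/\delta^2 .
\end{equation}

\emph{Part (i).} Fix $\eta\in(0,1)$ and put $n=(1-\eta)N$. Then $G(n,r)\le(1-\eta)L$ by \eqref{eq:scale}, and $n\Delta^2\to\infty$ by \eqref{eq:Nrange}. Pass to a subsequence in one of the three regimes.

In (H) or (W), halt the design before the first batch that would exceed budget $n$. The event $\{\tau\le n\}$ is a level-$\alpha$ test in this experiment. It is therefore a possibly randomized level-$\alpha$ test in the universal experiment, and also in the enlarged experiment of Step 2. Use the former in (H) and the latter in (W). By \eqref{eq:tailH}, or by \eqref{eq:tailW} with its two auxiliary parameters small, the log-likelihood ratio exceeds $(1-\eta/2)L$ with vanishing probability under the alternative. A change of measure gives
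\[
\bar P_{r^2}(\tau\le n)\le o(1)+e^{(1-\eta/2)L}\alpha\to0 .
\]
Thus $\sup_{\|\psi\|=r}\E_\psi\tau\ge\{1-o(1)\}n$.

In (L), take $\|\psi\|=r$ and suppose $\E_\psi\tau<\infty$. Rejection has probability one at $\psi$ and at most $\alpha$ at every null point $\psi'$. Data processing gives $L\le\KL(P_\psi\|P_{\psi'})$ for the stopped experiment. Apply \eqref{eq:kl} and \eqref{eq:chernoff} with budget $\E_\psi\tau$. Since $C_n(0)$ is linear in $n$,
\[
L\le\frac{\E_\psi\tau}{n}C_n(0)=\{1+o(1)\}\frac{\E_\psi\tau}{n}G(n,r).
\]
Hence $\E_\psi\tau\ge n$ eventually. Letting $\eta\downarrow0$ proves (i).

\medskip
For part (ii) we need a confirmatory test that tolerates a small error in the radius.

\begin{lemma}\label{lem:robust}
Let $0<\eta\le1/12$ and $G=G(n,r)>0$. There are a two-batch design with budget $(1+\eta)n$ and an e-variable of the form \eqref{eq:E} such that
\[
P_\psi\{\log E<(1-6\eta)G\}\le\frac{16}{\eta^4G}
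\qquad\text{whenever }\Delta^2-\|\psi\|^2\ge(1-\eta^3)D .
\]
\end{lemma}

\begin{proof}
Choose parameters in \eqref{eq:G} with growth at least $(1-\eta)G$. Add $\eta nq$ to $k$, so that $m/k\le1/\eta$. Next multiply both $1-x$ and $1-y$ by $1-\eta$. This preserves $0\le x\le y\le1$. It multiplies $\Pi$ by at most $(1-\eta)^2$. It multiplies $\mu$ by at least $1-\eta$, because $\mu$ is concave in $(x,y)$ and vanishes at $(1,1)$.

Let $\Psi$ be the new expected logarithm at $\|\psi\|=r$. In terms of the new parameters,
\[
2\Psi=\mu D-\Pi(r^2)\ge\eta\mu D+2(1-\eta)^3G .
\]
Thus $\Psi\ge(1-\eta)^3G\ge G/2$ and $\mu D\le2\Psi/\eta$.

The slope of $\Pi$ is at most $m(1-x)(1+m/k)\le\mu(1+1/\eta)$. At $v_+=r^2+\eta^3D$, the expected logarithm is therefore at least
\[
\Psi-\tfrac12\eta^3\mu D(2+1/\eta)\ge(1-2\eta)\Psi>0 .
\]
In particular $\Pi(v_+)\le\mu D$. By Proposition~\ref{prop:E}, for $\|\psi\|^2\le v_+$ the variable $\log E$ has mean at least $(1-2\eta)\Psi$ and variance at most $8\Psi/\eta^2$. Apply Chebyshev's inequality at $(1-3\eta)\Psi\ge(1-6\eta)G$.
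\end{proof}

\emph{Part (ii): construction.} Let $\eta=L^{-1/13}$, with $L$ large. For $j\ge1$ put
\begin{gather*}
n_j=(1+\eta)^jL/\Delta^2,\qquad L_j=L+\log\{j(j+1)\},\\
\mathcal R_j=\{r'\in[0,\Delta):(1-6\eta)G(n_j,r')\ge L_j\}.
\end{gather*}
Skip step $j$ if $\mathcal R_j$ is empty. Otherwise choose $r_j\in\mathcal R_j$ whose gap $D_j=\Delta^2-r_j^2$ is within a factor $1+\eta^3/4$ of the infimum over $\mathcal R_j$. This infimum is positive by \eqref{eq:nlarge}. Step $j$ uses fresh data and has two parts.
\begin{enumerate}
\item Run a two-batch pilot with $m=\eta^2n_j/2$ and $k=qm$. Let $\hat v$ be $\hat v_1$ from \eqref{eq:est} if $n_j\ge L\Delta^2/D_j^2$, and $\hat v_2$ otherwise.
\item If $\Delta^2-\hat v\ge(1-\eta^3/2)D_j$, run the design of Lemma~\ref{lem:robust} for $(n_j,r_j)$ and record its e-value $E_j$.
\end{enumerate}
Let $\mathcal E$ be the sum of $E_j/\{j(j+1)\}$ over the confirmatory runs completed so far. It is nondecreasing, and its limit has expectation at most one under $\mathcal H_0$. It is therefore an e-process. It has reached $1/\alpha$ by the end of the first step $j^*$ at which $\log E_j\ge L_j$.

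\emph{Part (ii): cost.} Fix $\psi$ with $\|\psi\|=r<\Delta$. By \eqref{eq:est},
\[
\Var\hat v_1\le\frac{2\Delta^2}{m}+\frac1{m^2},\qquad
\Var\hat v_2\le\frac{4q}{m^2}+\frac{4\Delta^2}{qm}.
\]
Applying \eqref{eq:nlarge} to $(n_j,r_j)$ gives $\Var\hat v\le12D_j^2/(\eta^4L)$ in either case. For large $L$, the pilot error thus exceeds $\eta^3D_j/4$ with probability at most $192/(\eta^{10}L)\le\eta^2$.

If $D<(1-\eta^3)D_j$, the confirmatory run is started with probability at most $\eta^2$. Otherwise, by Lemma~\ref{lem:robust}, it fails to give $\log E_j\ge L_j$ with probability at most $\eta^2$. Each step therefore contains a failed confirmatory run with probability at most $\eta^2$. If $r\in\mathcal R_j$, then $D\ge(1-\eta^3/4)D_j$, and the step succeeds with probability at least $1-2\eta^2$.

Suppose $r\in\mathcal R_j$ for all $j\ge j_1$. The steps are independent, so $P(j^*\ge j_1+i)\le(2\eta^2)^i$. Also $\sum_{j\le j^*}n_j\le2n_{j^*}/\eta$. Adding the costs of the pilots, the failed runs and the successful run gives
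\[
\E_\psi\tau\le3\eta^2\,\E\sum_{j\le j^*}n_j+(1+\eta)\E n_{j^*}\le\{1+O(\eta)\}n_{j_1}.
\]

It remains to choose $j_1$. Let $j_0$ be the first index with $n_{j_0}>N$. By \eqref{eq:Nrange}, $n_{j_0}\le(1+\eta)N$ and $j_0=O\{\eta^{-1}\log(e/\delta)\}$. For $i\ge0$, \eqref{eq:scale} gives $G(n_{j_0+i},r)\ge(1+i\eta)L$, while
\[
L_{j_0+i}\le L+2\log(j_0+1)+2i .
\]
Put $\beta=\eta+L^{-1}\log(j_0+1)$. For large $L$, it follows that $r\in\mathcal R_{j_0+i}$ whenever $i\eta\ge24\beta$. We can therefore take $n_{j_1}\le(1+\eta)^2e^{24\beta}N$. Finally,
\[
\beta=O\{L^{-1/13}+L^{-1}\log\log(e/\delta)\},
\]
which proves (ii). \qed

\begin{thebibliography}{99}

\bibitem[Blackwell(1953)]{Blackwell}
D.~Blackwell. Equivalent comparisons of experiments.
\emph{Ann. Math. Statist.}, 24:265--272, 1953.

\bibitem[Chernoff(1959)]{Chernoff}
H.~Chernoff. Sequential design of experiments.
\emph{Ann. Math. Statist.}, 30:755--770, 1959.

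\bibitem[Degenne and Serr\'e(2026)]{DS}
R.~Degenne and G.~Serr\'e. The optimal rates of sequential testing and bandit identification.
arXiv:2612.05673, 2026.

\bibitem[Garivier and Kaufmann(2016)]{GK}
A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence.
In \emph{Conference on Learning Theory}, 2016.

\bibitem[Gr\"unwald et~al.(2024)]{GHK}
P.~Gr\"unwald, R.~de Heide, and W.~Koolen. Safe testing.
\emph{J. R. Stat. Soc. B}, 86:1091--1128, 2024.

\bibitem[Karnin(2016)]{Karnin}
Z.~Karnin. Verification based solution for structured MAB problems.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Kiefer(1958)]{Kiefer}
J.~Kiefer. On the nonrandomized optimality and randomized nonoptimality of symmetrical designs.
\emph{Ann. Math. Statist.}, 29:675--699, 1958.

\bibitem[Koobs and Koning(2026)]{KK}
S.~Koobs and N.~W. Koning. Equivalence testing with data-dependent and post-hoc equivalence margins.
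arXiv:2603.16213, 2026.

\bibitem[Maiti et~al.(2026)]{MXJ}
A.~Maiti, Y.~Xu, and K.~Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits.
arXiv:2605.15663, 2026.

\bibitem[Meisami(2026)]{Meisami}
A.~Meisami. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity.
arXiv:2612.11476, 2026.

\bibitem[Simchowitz et~al.(2017)]{SJR}
M.~Simchowitz, K.~Jamieson, and B.~Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime.
In \emph{Conference on Learning Theory}, 2017.

\bibitem[Yu et~al.(2026)]{YZZ}
J.~Yu, W.~Zhao, and L.~Zhu. Design-driven inference for online experiments: jointly optimal evidence collection, testing, and estimation.
arXiv:2610.07831, 2026.

\end{thebibliography}
\end{document}
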